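\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ndim}{ndim}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Entropy power and bandwidth on Lie groups]{Entropy Power and Brunn--Minkowski Inequalities\\ for the Bandwidth of Feature Maps on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

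\begin{document}

\begin{abstract}
A $G$-equivariant layer is convolutional when its outputs lie in a left-invariant reproducing kernel Hilbert space, that is, in a space of finite bandwidth. We ask how much bandwidth it costs to multiply two feature maps. For any Lie group $G$, we prove that bandwidth satisfies a Brunn--Minkowski inequality under pointwise products. For connected matrix groups the exponent is $(n+z)/2$, where $n$ and $z$ are the noncompact dimensions of $G$ and of its connected center. This exponent is optimal for $\R^n$, for the Heisenberg groups, and for Hermitian symmetric spaces. The inequality is derived from an entropy power inequality for positive convolutional layers, which is sharp on every noncompact connected unimodular matrix group.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\emph{$G$-equivariant convolutional neural networks (GCNNs)} process sections of homogeneous vector bundles over a space $G/K$ \cite{aronsson,cohen}. Their linear layers are closely tied to bandwidth. Aronsson \cite{aronsson} proved that an equivariant layer is convolutional if it maps into a left-invariant reproducing kernel Hilbert space (RKHS). For a unimodular group of type I, an invariant subspace $A\subseteq L^2(G)$ with projection $P$ is an RKHS exactly when
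\begin{equation}\label{eq:planch}
\bw(A)=\int_{\widehat G}\rank(\hat P_\pi)\dd\nu(\pi)
\end{equation}
is finite, where $\nu$ is the Plancherel measure \cite{fuhr}. Only the finiteness of this \emph{bandwidth} matters in \cite{aronsson}. Its value is also meaningful, as it counts the degrees of freedom per unit volume in a feature map.

\emph{Pointwise products} supply the non-linearity in many equivariant architectures, in the form of gates \cite{weiler} or tensor products \cite{kondor}. It is therefore natural to ask how large the bandwidth of the product $AB$ of two spaces must be. On $\R^n$ the spectra add, and the Brunn--Minkowski inequality shows that squaring multiplies the bandwidth by at least $2^n$. On a compact group there need be no increase at all. On a noncompact nonabelian group there is no sum of spectra to measure, and tensor products of representations can rarely be decomposed explicitly.

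We answer the question in terms of two integers $n=n(G)$ and $z=z(G)$. For a connected matrix group or a connected solvable group, $n$ is the codimension of a maximal compact subgroup. The integer $z$ is the largest dimension of a closed central vector subgroup. There are three results:
\begin{itemize}
\item We attach an entropy $h$ to each positive convolutional layer, and prove that pointwise products of kernels satisfy
\[
e^{2h(\omega_1\omega_2)/n}\ge e^{2h(\omega_1)/n}+e^{2h(\omega_2)/n}
\]
(Theorem \ref{thm:epi}). The group need not be unimodular, amenable, or of type I.

\item We deduce that, with $d=(n+z)/2$,
\[
\bw(AB)^{1/d}\ge\bw(A)^{1/d}+\bw(B)^{1/d}
\]
for all nonzero bandlimited spaces of feature maps (Theorem \ref{thm:bm}). In particular, squaring multiplies the bandwidth by at least $2^d$.

\item We show that the first inequality is sharp on every noncompact connected unimodular matrix group (Proposition \ref{prop:sharp}). The second is sharp for $\R^n$, for Heisenberg groups, and for semisimple groups of Hermitian type (Section \ref{subsec:examples}).
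\end{itemize}

The closest earlier results are the entropy power inequality of Shannon and Stam \cite{stam}, which concerns $G=\R^n$, and the bosonic inequality of K\"onig and Smith \cite{konig} and De Palma, Mari and Giovannetti \cite{dmg}, which concerns Heisenberg groups. We follow the heat flow strategy of Stam and Blachman \cite{blachman,stam}, applied to Lieb's linear form of the inequality \cite{lieb}. From De Palma and Trevisan \cite{dt} we borrow the idea of replacing Fisher information by a mutual information. Such a heat flow needs a homomorphism $G\to\R$, and a semisimple group has none. Our main new step is to bound entropy differences on $G$ by a quantity that can be computed on any subgroup. This lets us pass to a solvable subgroup and treat one direction at a time.

On duals of more general groups and related algebras, the published bounds that we know of do not improve with the dimension. Jiang, Liu and Wu \cite{jlw} prove a sum set estimate for subfactors, which for finite groups reads $\bw(AB)\ge\max\{\bw(A),\bw(B)\}$. Entropic inequalities in a similar setting are found in \cite{hlw}. Products of finite-dimensional spaces obey linear versions of Kneser's theorem \cite{hlx,mz}, and spaces of rational functions obey a Brunn--Minkowski inequality for their asymptotic growth \cite{kk}. The inequalities in \cite{gavalakis,jtz} concern multiplication in the group itself, which is the setting dual to ours.

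Section \ref{sec:found} defines bandwidth and entropy, and lists the facts that we need from quantum information theory. Sections \ref{subsec:ndim}--\ref{subsec:heat} contain the passage to subgroups and the heat flow argument. The two theorems are proved in Sections \ref{subsec:epi} and \ref{subsec:bm}, and examples follow in Section \ref{subsec:examples}. Section \ref{sec:disc} discusses what remains open.

\section{Foundations}\label{sec:found}

Throughout, $G$ is a second countable Lie group with a left Haar measure, $V$ is a finite-dimensional complex Hilbert space, and $\Lambda$ is the left regular representation on $L^2(G,V)$. A \emph{density operator} is a positive operator $R$ of trace one. Its entropy is $S(R)=-\Tr R\log R$.

\subsection{Bandwidth}

Let $\rho$ be a unitary representation of a compact subgroup $K\le G$ on $V$. Square-integrable sections of the bundle $G\times_\rho V$ correspond to \emph{feature maps}, the functions $f\in L^2(G,V)$ with $f(gk)=\rho(k)^{-1}f(g)$. These form a closed invariant subspace $L^2(G;\rho)$, so it suffices to study invariant subspaces of $L^2(G,V)$.

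\begin{definition}
A closed $\Lambda$-invariant subspace $A\subseteq L^2(G,V)$ is \emph{bandlimited} if it consists of continuous functions and the evaluation $\ev:A\to V$, $f\mapsto f(e)$, is bounded. Its \emph{bandwidth} and, if $A\neq0$, its \emph{effective number of channels} are
\[
\bw(A)=\Tr(\ev\ev^*),\qquad m(A)=\exp S\big(\ev\ev^*/\bw(A)\big).
\]
If $A$ is not bandlimited, we put $\bw(A)=\infty$.
\end{definition}

\begin{remark}
Bandlimited spaces are the left-invariant RKH subspaces of \cite{aronsson}, and the Plancherel theorem gives \eqref{eq:planch} in the setting where that formula was stated. We always have $1\le m(A)\le\dim V$. If $A\subseteq L^2(G;\rho)$, then $\ev\ev^*$ commutes with $\rho$, so $m(A)=\dim V$ when $\rho$ is irreducible.
\end{remark}

By invariance, the elements of a bandlimited space are bounded, so their products are square-integrable.

\begin{definition}
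The \emph{product} of bandlimited spaces $A\subseteq L^2(G,V_1)$ and $B\subseteq L^2(G,V_2)$ is the closed span $AB\subseteq L^2(G,V_1\otimes V_2)$ of the functions $g\mapsto a(g)\otimes b(g)$ with $a\in A$, $b\in B$.
\end{definition}

\subsection{Positive layers and their entropy}

\begin{definition}
A \emph{kernel} on $G$ is a function $\omega(g)=\iota^*\pi(g)\iota$, where $\pi$ is a continuous unitary representation on a separable Hilbert space $\mathcal K$, and $\iota:V\to\mathcal K$ is linear with $\Tr(\iota^*\iota)=1$. We write
\[
\iota_x=\pi(x)\iota,\qquad R_x=\iota_x\iota_x^*,\qquad x\in G.
\]
The product $\omega_1\omega_2$ of two kernels is their pointwise tensor product, realized on $\mathcal K_1\otimes\mathcal K_2$.
\end{definition}

Kernels are thus the continuous matrix-valued functions of positive type with $\Tr\omega(e)=1$. Each $R_x$ is a density operator of finite rank, with $S(R_x)=S(\omega(e))$. Let $\mathcal K_0$ be the closed span of the ranges of the $\iota_x$. The part of $(\pi,\iota)$ that lives on $\mathcal K_0$ is determined by $\omega$ up to unitary equivalence, and the quantities below depend only on that part.

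We call $\omega$ \emph{admissible} if
\[
W:\mathcal K\to L^2(G,V),\qquad (Wv)(x)=\iota_x^*v,
\]
is a bounded operator. Equivalently, the convolutional layer $T_\omega f(x)=\int_G\omega(x^{-1}y)f(y)\dd y$ is bounded, and then $T_\omega=WW^*$. The operator
\[
F=W^*W=\int_GR_x\dd x
\]
commutes with $\pi$ and has null space $\mathcal K_0^\perp$. In the polar decomposition $W=UF^{1/2}$, the partial isometry $U$ intertwines $\pi$ with $\Lambda$ and is isometric on $\mathcal K_0$.

\begin{definition}
The \emph{entropy} and the \emph{reduced entropy} of an admissible kernel are
\[
\Ent(\omega)=-\Tr(R_e\log F),\qquad h(\omega)=\Ent(\omega)-S(\omega(e)).
\]
Both lie in $(-\infty,\infty]$, and they agree for scalar kernels.
\end{definition}

\begin{remark}\label{rem:trace}
If $G$ is unimodular, the equivariant layers carry the Plancherel trace $\tau$, which sends a positive layer with continuous kernel $\kappa$ to $\Tr\kappa(e)$. Since $T_\omega u(T_\omega)=Wu(F)W^*$ for bounded Borel functions $u$, we have $\Ent(\omega)=-\tau(T_\omega\log T_\omega)$. On $\R^n$, a scalar admissible kernel is the characteristic function of a bounded probability density, and $\Ent$ is the differential entropy of that density relative to the Plancherel measure.
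\end{remark}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $\omega_1,\omega_2$ are admissible, then so is $\omega_1\omega_2$. If $W_1,W_2$ map into bandlimited spaces $A,B$, then the operator $W$ of $\omega_1\omega_2$ maps into $AB$.
\item[(ii)] If $A\ne0$ is bandlimited, the choice $\pi=\Lambda|_A$, $\iota=\ev^*/\sqrt{\bw(A)}$ defines an admissible kernel $\omega_A$. Its operator $W$ maps into $A$, and $\Ent(\omega_A)=\log\bw(A)$.
\item[(iii)] If $\omega$ is admissible and $W$ maps into a closed invariant space $C$, then $\Ent(\omega)\le\log\bw(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $\int R^1_x\otimes R^2_x\dd x\le F_1\otimes1$, and that $W(v_1\otimes v_2)$ is the pointwise product of $W_1v_1$ and $W_2v_2$. In (ii), $W$ is the inclusion divided by $\sqrt{\bw(A)}$, so $F=1/\bw(A)$.

In (iii) we may assume that $C$ is bandlimited, with evaluation $\ev$. Then $\iota^*=\ev W$, that is,
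\begin{equation}\label{eq:iota}
\iota=F^{1/2}U^*\ev^*.
\end{equation}
Hence $\Tr(R_eF^{-1})=\|U^*\ev^*\|_{\mathrm{HS}}^2\le\bw(C)$, and the claim follows from Jensen's inequality.
\end{proof}

\subsection{Quantum information}

For a density operator on a tensor product of systems $\Q,\Q',\Q''$, we use the standard notation
\[
S(\Q'|\Q)=S(\Q\Q')-S(\Q),\qquad I(\Q'';\Q'|\Q)=S(\Q'|\Q)-S(\Q'|\Q\Q'').
\]
A random variable is a system whose state is diagonal. The following facts can be found in \cite{lindblad,ohya,wilde}. The first two are needed only in finite dimensions.
\begin{enumerate}
\item[(Q1)] The conditional entropy $S(\Q'|\Q)$ is concave in the state, and further conditioning does not increase it. The quantity $I(\Q'';\Q'|\Q)$ is nonnegative, obeys the chain rule, and does not increase when a channel is applied to $\Q'$. It is at most $\log k$ if $\Q'$ is a random variable with $k$ values.
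\item[(Q2)] The \emph{Holevo quantity} $\chi(\Gamma)=S(\E\Gamma)-\E S(\Gamma)$ of a random density matrix $\Gamma$ does not increase under channels. Also, $\chi(\Gamma\otimes\Gamma')\le\chi(\Gamma)+\chi(\Gamma')$ for any joint law of $\Gamma$ and $\Gamma'$.
\item[(Q3)] For a density operator $R$ and a positive trace class operator $X$ on a tensor product of separable Hilbert spaces, the relative entropy $\Tr R(\log R-\log X)$ does not increase under a partial trace.
\end{enumerate}

\section{Products of feature maps}

In this section $0<\lambda<1$, and we write
\[
\mu=1-\lambda,\qquad c_\lambda=-\lambda\log\lambda-\mu\log\mu.
\]

\subsection{Noncompact dimension}\label{subsec:ndim}

For a connected Lie group $H$, let $\ndim H$ be the codimension of a maximal compact subgroup. If $N$ is a closed connected normal subgroup, then by \cite{iwasawa},
\begin{equation}\label{eq:add}
\ndim H=\ndim N+\ndim H/N.
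\end{equation}

\begin{definition}
Let $n(G)$ be the largest value of $\ndim H$ over closed connected solvable subgroups $H\le G$. Let $z(G)$ be the largest $z$ such that $G$ has a closed central subgroup isomorphic to $\R^z$.
\end{definition}

\begin{lemma}\label{lem:ndim}
If $G$ is connected and its quotient by the solvable radical has finite center, then $n(G)=\ndim G$. This covers all connected matrix groups and all connected solvable groups.
\end{lemma}

\begin{proof}
In an Iwasawa decomposition of the quotient, the first factor is compact. By \eqref{eq:add}, the preimage $H$ of the solvable factor has $\ndim H=\ndim G$.

Conversely, let $T$ be a maximal compact subgroup of a closed connected subgroup $H$, and let $K\supseteq T$ be maximal compact in $G$. Then $H\cap K=T$, so $H/T$ is immersed in $G/K$.
\end{proof}

\subsection{Information gain}

We now view a kernel as an observation of an unknown group element. A \emph{prior} on a closed subgroup $H\le G$ is a finitely supported probability distribution $p$ on $H$. Let $X$ have law $p$. To each kernel $\omega$ on $H$ we associate a system $\Q_\omega$, which is in the state $R_x$ when $X=x$. Given $X$, different systems are in a product state.

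The information about $X$ contained in $\Q_\omega$ is
\begin{equation}\label{eq:Ip}
I_p(\omega)=S\Big(\sum_xp(x)R_x\Big)-S(R_e)=S(\Gamma_p(\omega))-S(\omega(e)),
\end{equation}
where
\[
\Gamma_p(\omega)=\Big(\sqrt{p(x)p(y)}\,\omega(x^{-1}y)\Big)_{x,y\in\operatorname{supp}p}.
\]
The two expressions agree because $MM^*$ and $M^*M$ have the same nonzero spectrum, $M$ being the row $(\sqrt{p(x)}\,\iota_x)_x$. In particular, $I_p$ is continuous under pointwise convergence of kernels.

\begin{definition}
For kernels $\omega,\omega'$ on $H$, put
\[
\Delta_p(\omega'|\omega)=I_p(\omega\omega')-I_p(\omega),\qquad \Sigma_H(\omega'|\omega)=\sup_p\Delta_p(\omega'|\omega),
\]
where $p$ runs over priors on $H$. We call $\Sigma_H$ the \emph{information gain} on $H$. It applies to kernels on $G$ by restriction.
\end{definition}

We have
\[
\Delta_p(\omega'|\omega)=I(X;\Q_{\omega'}|\Q_\omega)=S(\Q_{\omega'}|\Q_\omega)-S(\omega'(e)).
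\]
By (Q1), this is nonnegative and concave in $p$, and
\begin{equation}\label{eq:ssa}
\Sigma_H(\omega''|\omega\omega')\le\Sigma_H(\omega''|\omega).
\end{equation}
By \eqref{eq:Ip}, $\Delta_p$ is unchanged by left translations of $p$.

The first key fact is that information gain on any subgroup forces a gain of entropy on $G$.

\begin{proposition}\label{prop:transfer}
If $\omega_1,\omega_2$ are admissible kernels on $G$ and $H\le G$ is closed, then
\[
h(\omega_1\omega_2)\ge h(\omega_1)+\Sigma_H(\omega_2|\omega_1).
\]
\end{proposition}

\begin{proof}
For a density operator $R$ of finite rank and a bounded operator $Y\ge0$, put
\[
\ell(R,Y)=-\Tr(R\log Y)=\int_0^\infty\Big(\Tr R(Y+s)^{-1}-\frac1{1+s}\Big)\dd s.
\]
The integral shows that $\ell$ is nonincreasing in $Y$. By monotone convergence, it also shows that $\ell(R,Y_k)\to\ell(R,Y)$ if $Y_k$ increases strongly to $Y$ and $\ell(R,Y_1)<\infty$.

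Let the index $12$ refer to $\omega_1\omega_2$. Fix a prior $p$, and put $\bar R^{i}=\sum_xp(x)R^i_x$ for $i\in\{1,12\}$. Since $F_i$ commutes with $\pi_i$, we have $\ell(\bar R^i,F_i)=\Ent(\omega_i)$.

Take compact sets $G_k\uparrow G$ and $\varepsilon>0$. The operator
\[
Y_k=\varepsilon\bar R^{12}+\int_{G_k}R^1_x\otimes R^2_x\dd x
\]
is of trace class, and its partial trace over $\mathcal K_2$ is at most $F_1+\varepsilon$. Hence (Q3) gives
\[
\ell(\bar R^{12},Y_k)-S(\bar R^{12})\ge\ell(\bar R^1,F_1+\varepsilon)-S(\bar R^1).
\]
The left side is finite, because $Y_k\ge\varepsilon\bar R^{12}$. Moreover, $Y_k$ increases to $F_{12}+\varepsilon\bar R^{12}\ge F_{12}$. Letting $k\to\infty$ and then $\varepsilon\to0$, we obtain
\[
\Ent(\omega_1\omega_2)-S(\bar R^{12})\ge\Ent(\omega_1)-S(\bar R^1).
\]
This says that $h(\omega_1\omega_2)-I_p(\omega_1\omega_2)\ge h(\omega_1)-I_p(\omega_1)$. Now take the supremum over $p$.
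\end{proof}

A solvable group $H$ is amenable as a discrete group. Thus, for each nonempty finite set $D\subseteq H$, there are finite \emph{F\o lner sets} $\Phi\subseteq H$ with $|\Phi|/|\Phi D|$ arbitrarily close to $1$. This allows one prior to serve several pairs of kernels at once.

\begin{lemma}[Chain rule]\label{lem:chain}
If $H$ is solvable, then all kernels on $H$ satisfy
\[
\Sigma_H(\omega'\omega''|\omega)=\Sigma_H(\omega'|\omega)+\Sigma_H(\omega''|\omega\omega').
\]
\end{lemma}

\begin{proof}
The identity holds for each $\Delta_p$, so the left side is at most the right side.

For the converse, let $p_1,p_2$ be priors supported in a finite set $D$. Let $r$ be uniform on $\Phi D$, and let $c=|\Phi|/|\Phi D|$. The average of the left translates of $p_i$ by the elements of $\Phi$ is a prior $\bar p_i$ supported in $\Phi D$, with values at most $1/|\Phi|$. Hence $r\ge c\bar p_i$. Concavity, nonnegativity and left invariance give $\Delta_r\ge c\Delta_{\bar p_i}\ge c\Delta_{p_i}$ for every pair of kernels. Therefore
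\[
\Delta_r(\omega'\omega''|\omega)\ge c\,\Delta_{p_1}(\omega'|\omega)+c\,\Delta_{p_2}(\omega''|\omega\omega').
\]
Let $c\to1$ and take suprema over $p_1,p_2$.
\end{proof}

\subsection{Heat flow along a homomorphism}\label{subsec:heat}

In this subsection, $H\le G$ is a closed connected solvable subgroup, $b:H\to\R$ is a continuous surjective homomorphism, and $N=\ker b$. For $t\ge0$, the function
\[
\gamma_t=e^{-tb^2/2}=\E\,e^{i\Theta b},\qquad \Theta\sim\mathcal N(0,t),
\]
is a scalar kernel on $H$, and $\gamma_s\gamma_t=\gamma_{s+t}$. Multiplication by $\gamma_t$ will be our heat flow. We begin with an integrated form of Stam's inequality.

\begin{lemma}\label{lem:stam}
For all kernels $\omega_1,\omega_2$ on $H$ and all $t\ge0$,
\[
\Sigma_H(\gamma_t|\omega_1\omega_2)\le\Sigma_H(\gamma_{\lambda^2t}|\omega_1)+\Sigma_H(\gamma_{\mu^2t}|\omega_2).
\]
\end{lemma}

\begin{proof}
Let $\Theta\sim\mathcal N(0,t)$ and $s\in\R$. The random matrix $\Gamma_p(\omega e^{is\Theta b})$ is unitarily conjugate to $\Gamma_p(\omega)$, and its mean is $\Gamma_p(\omega\gamma_{s^2t})$. Its Holevo quantity is therefore $\Delta_p(\gamma_{s^2t}|\omega)$.

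Let $p$ be a prior with support $D$, let $q$ be uniform on $\Phi D$, and let $c=|\Phi|/|\Phi D|$. By (Q2), the Holevo quantity of
\[
\Gamma=\Gamma_p(\omega_1e^{i\lambda\Theta b})\otimes\Gamma_q(\omega_2e^{i\mu\Theta b})
\]
is at most the right side of the lemma. For $g\in\Phi$, define
\[
J_g(\delta_x\otimes v_1\otimes v_2)=(\delta_x\otimes v_1)\otimes(\delta_{gx}\otimes v_2),\qquad x\in D,\ v_i\in V_i.
\]
These are isometries with mutually orthogonal ranges. Since $(gx)^{-1}gy=x^{-1}y$,
\[
J_g^*\Gamma J_g=|\Phi D|^{-1}\,\Gamma_p(\omega_1\omega_2e^{i\Theta b}).
\]
Complete the map $\Gamma\mapsto\sum_{g\in\Phi}J_g^*\Gamma J_g$ to a channel by placing the missing trace in one extra dimension. This channel sends $\Gamma$ to $c\,\Gamma_p(\omega_1\omega_2e^{i\Theta b})\oplus(1-c)$, whose Holevo quantity is $c\,\Delta_p(\gamma_t|\omega_1\omega_2)$. Apply (Q2), let $c\to1$, and take the supremum over $p$.
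\end{proof}

We will have to subtract quantities of the form $\Sigma_H(\gamma_t|\omega)$, and these can be infinite. The next lemma makes regularity assumptions on the kernels unnecessary.

\begin{lemma}\label{lem:finite}
Let $\omega_1,\omega_2$ be admissible kernels on $G$. If $\Sigma_H(\omega_2|\omega_1)<\infty$, then $\Sigma_H(\gamma_t|\omega_1)<\infty$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Using $U$, we realize $\omega_2$ inside $L^2(G,V_2)$. Measuring position in the state $R^2_x$ then has the same law as $x\zeta_0$, for a fixed random element $\zeta_0\in G$. A Borel section of $G\to H\backslash G$ gives a Borel function $\tilde b:G\to\R$ with $\tilde b(xg)=b(x)+\tilde b(g)$ for $x\in H$. Put $\zeta=\tilde b(\zeta_0)$, and fix an integer $M\ge0$ with $\mathbb P(|\zeta|\le M)\ge1/2$.

Let $X$ have prior $p$ on $H$, write $\Q_1=\Q_{\omega_1}$, and put $L=\lfloor b(X)\rfloor$. A measurement of $\Q_{\omega_2}$ produces $Y=\lfloor b(X)+\zeta\rfloor$, where $\zeta$ is independent of $(X,\Q_1)$. We merge all values of $Y$ at distance more than $M$ from the range of $L$, so that $Y$ has finitely many values.

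If $|\zeta|\le M$, let $Y'=Y-L$ and $L'=L$. Otherwise let $Y'$ and $L'$ equal a dummy symbol. Then $Y'$ has at most $2M+2$ values, and $L'$ is a function of $(Y,Y')$. By the independence of $\zeta$ and by (Q1),
\[
\tfrac12I(X;L|\Q_1)\le I(X;L'|\Q_1)\le I(X;YY'|\Q_1)\le\Sigma_H(\omega_2|\omega_1)+\log(2M+2).
\]
Since $\Q_{\gamma_t}$ is in a pure state given $X$, (Q1) also gives
\[
\Delta_p(\gamma_t|\omega_1)\le I(X;L|\Q_1)+I(X;\Q_{\gamma_t}|L\Q_1)\le I(X;L|\Q_1)+S(\Q_{\gamma_t}|L).
\]

It remains to bound the last term independently of $p$. The unit vectors $v_s=e^{-s^2/2}(s^k/\sqrt{k!})_{k\ge0}$ satisfy $\langle v_s,v_{s'}\rangle=e^{-(s-s')^2/2}$. The entropy of a mixture of pure states depends only on the weights and the inner products. Given $L$, we may therefore compute it using the vectors $v_s$ with $s=\sqrt t\,(b(X)-L)\in[0,\sqrt t]$. The diagonal of such a mixture is a distribution on $\{0,1,\dots\}$ with mean at most $t$, and so has entropy at most $1+\log(1+t)$. The entropy of the mixture is at most that of its diagonal.
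\end{proof}

For any closed subgroup $H'\le G$, write
\[
\mathcal D_{H'}(\omega_1,\omega_2)=\lambda\,\Sigma_{H'}(\omega_2|\omega_1)+\mu\,\Sigma_{H'}(\omega_1|\omega_2).
\]
The second key fact is that each homomorphism onto $\R$ contributes a fixed amount to this quantity.

\begin{proposition}\label{prop:step}
If $\omega_1,\omega_2$ are admissible kernels on $G$, then
\[
\mathcal D_H(\omega_1,\omega_2)\ge\mathcal D_N(\omega_1,\omega_2)+\tfrac12c_\lambda.
\]
\end{proposition}

\begin{proof}
We may assume that the left side is finite. Put $\omega_{12}=\omega_1\omega_2$ and $f_i(t)=\Sigma_H(\gamma_t|\omega_i)$ for $i\in\{1,2,12\}$. These functions are finite, by Lemma \ref{lem:finite} and \eqref{eq:ssa}.

\emph{Step 1: Regularity.} By the chain rule,
\begin{equation}\label{eq:incr}
f_i(t+s)-f_i(t)=\Sigma_H(\gamma_s|\omega_i\gamma_t).
\end{equation}
The right side is nonnegative, and it is nonincreasing in $t$ by \eqref{eq:ssa}. So $f_i$ is nondecreasing and concave, and hence continuous on $(0,\infty)$. The right side is also lower semicontinuous in $t$, being a supremum of continuous functions. Taking $s=1$ and $t\to0$ gives $f_i(1)-f_i(0+)\ge f_i(1)$. Thus $f_i(0+)=0=f_i(0)$.

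\emph{Step 2: Monotonicity.} Apply Lemma \ref{lem:stam} at time $s$ to the kernels $\omega_1\gamma_{\lambda t}$ and $\omega_2\gamma_{\mu t}$. Use \eqref{eq:incr}, divide by $s$, and let $s\to0$. For $t>0$, the right derivatives then satisfy
\[
f_{12}'(t)\le\lambda^2f_1'(\lambda t)+\mu^2f_2'(\mu t).
\]
By Step 1 we may integrate, which gives
\begin{equation}\label{eq:int}
f_{12}(t)\le\lambda f_1(\lambda t)+\mu f_2(\mu t).
\end{equation}
Next, expand each of $\Sigma_H(\omega_2\gamma_t|\omega_1)$ and $\Sigma_H(\omega_1\gamma_t|\omega_2)$ by the chain rule in two ways:
\begin{align*}
\Sigma_H(\omega_2|\omega_1)+f_{12}(t)&=f_1(\lambda t)+\Sigma_H(\omega_2\gamma_{\mu t}|\omega_1\gamma_{\lambda t}),\\
\Sigma_H(\omega_1|\omega_2)+f_{12}(t)&=f_2(\mu t)+\Sigma_H(\omega_1\gamma_{\lambda t}|\omega_2\gamma_{\mu t}).
\end{align*}
Adding these with weights $\lambda,\mu$ and using \eqref{eq:int}, we get
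\begin{equation}\label{eq:mono}
\mathcal D_H(\omega_1,\omega_2)\ge\mathcal D_H(\omega_1\gamma_{\lambda t},\omega_2\gamma_{\mu t}),\qquad t\ge0.
\end{equation}

\emph{Step 3: Large times.} Choose a one-parameter subgroup $a:\R\to H$ with $b(a(\theta))=\theta$, and let $g_s(\theta)=e^{-s\theta^2/2}$. Given priors $p$ on $N$ and $r$ on $\R$, let $p_t$ be the image of $p\times r$ under the injection $(x,\theta)\mapsto x\,a(\theta/\sqrt t)$. Kernels are continuous, so for every kernel $\omega$ and every $s>0$,
\[
\Gamma_{p_t}(\omega\gamma_{st})\longrightarrow\Gamma_p(\omega)\otimes\Gamma_r(g_s),\qquad t\to\infty.
\]
Hence $I_{p_t}(\omega\gamma_{st})\to I_p(\omega)+I_r(g_s)$. Taking suprema over $p$ and $r$ gives
\begin{equation}\label{eq:large}
\liminf_{t\to\infty}\Sigma_H(\omega_2\gamma_{\mu t}|\omega_1\gamma_{\lambda t})\ge\Sigma_N(\omega_2|\omega_1)+\sup_r\big(I_r(g_1)-I_r(g_\lambda)\big).
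\end{equation}

Take $r$ uniform on $\{\delta,2\delta,\dots,k\delta\}$. Then $k\,\Gamma_r(g_s)$ is a Toeplitz matrix with symbol $2\pi\psi$, where $\psi$ is the density of $\mathcal N(0,s\delta^2)$ modulo $2\pi$. Szeg\H{o}'s theorem \cite{szego} says that its eigenvalues are asymptotically distributed like the values of the symbol. Thus
\[
\lim_{k\to\infty}\big(I_r(g_s)-\log k\big)=-\int_{-\pi}^{\pi}\psi\log(2\pi\psi)=\tfrac12\log\frac{es\delta^2}{2\pi}+o(1),\qquad\delta\to0.
\]
The supremum in \eqref{eq:large} is therefore at least $-\frac12\log\lambda$. The same argument applies with $(\omega_1,\lambda)$ and $(\omega_2,\mu)$ interchanged. Inserting both bounds in \eqref{eq:mono} completes the proof.
\end{proof}

\subsection{The entropy power inequality}\label{subsec:epi}

Propositions \ref{prop:transfer} and \ref{prop:step} combine into our first main theorem.

\begin{theorem}\label{thm:epi}
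Let $G$ be a Lie group with $n=n(G)\ge1$, and let $\omega_1,\omega_2$ be admissible kernels on $G$. Then, for all $0<\lambda<1$,
\begin{equation}\label{eq:linear}
h(\omega_1\omega_2)\ge\lambda h(\omega_1)+\mu h(\omega_2)+\tfrac n2c_\lambda.
\end{equation}
Consequently,
\begin{equation}\label{eq:epi}
e^{2h(\omega_1\omega_2)/n}\ge e^{2h(\omega_1)/n}+e^{2h(\omega_2)/n}.
\end{equation}
Both inequalities also hold with $\Ent$ in place of $h$.
\end{theorem}

\begin{proof}
We claim that $\mathcal D_H(\omega_1,\omega_2)\ge\frac12c_\lambda\ndim H$ for every closed connected solvable subgroup $H$. This is clear if $H$ is trivial, and we proceed by induction on $\dim H$.

Suppose first that there is a continuous surjective homomorphism $b:H\to\R$. Its kernel $N$ is connected, since $\R$ is simply connected, and $\ndim N=\ndim H-1$ by \eqref{eq:add}. The claim then follows from Proposition \ref{prop:step}.

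Otherwise, let $H'=\overline{[H,H]}$. This is a proper connected subgroup, and $H/H'$ is a torus. So $\ndim H'=\ndim H$. Every prior on $H'$ is a prior on $H$, so $\mathcal D_H\ge\mathcal D_{H'}$, and the claim follows again.

Now choose $H$ with $\ndim H=n$. Apply Proposition \ref{prop:transfer} in both orders and add the results with weights $\lambda,\mu$. This proves \eqref{eq:linear}. It implies the version for $\Ent$, because $S(\omega(e))$ is nonnegative and additive under products. Finally, \eqref{eq:epi} follows from the identity
\begin{equation}\label{eq:opt}
\sup_{0<\lambda<1}\big(\lambda s+\mu t+c_\lambda\big)=\log(e^s+e^t).\qedhere
\end{equation}
\end{proof}

Neither the exponent nor the constant in \eqref{eq:epi} can be improved.

\begin{proposition}\label{prop:sharp}
Let $G$ be noncompact, unimodular, and as in Lemma \ref{lem:ndim}. There are scalar admissible kernels $\omega_t$ of finite entropy such that $h(\omega_t^2)-h(\omega_t)\to\frac n2\log2$ as $t\to0$.
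\end{proposition}

\begin{proof}
Let $K$ be a maximal compact subgroup, so that $\dim G/K=n$. Give $G/K$ an invariant Riemannian metric, and normalize the Haar measure to match its volume. Let $\mathcal L\ge0$ be the Laplacian, and regard the heat kernel $k_t$ as a $K$-bi-invariant function on $G$. Then $\omega_t=k_t/k_t(e)$ is admissible, with $T_{\omega_t}=e^{-t\mathcal L}/k_t(e)$ on $L^2(G/K)$.

For a smooth $K$-bi-invariant admissible kernel $\omega$, we have $\tau(T_\omega e^{-s\mathcal L})=(e^{-s\mathcal L}\omega)(e)$. Differentiation at $s=0$ gives $\tau(T_\omega\mathcal L)=\mathcal L\omega(e)$. The relative entropy of $T_\omega$ with respect to $T_{\omega_s}$ is nonnegative \cite{ohya}, so Remark \ref{rem:trace} yields
\[
h(\omega)\le s\,\mathcal L\omega(e)+\log k_s(e),
\]
with equality for $\omega=\omega_s$. The gradient of $\omega_t$ vanishes at its maximum $e$, so $\mathcal L(\omega_t^2)(e)=2\mathcal L\omega_t(e)$. Taking $\omega=\omega_t^2$ and $s=t/2$, we find
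\[
h(\omega_t^2)-h(\omega_t)\le\log\frac{k_{t/2}(e)}{k_t(e)}.
\]
The right side tends to $\frac n2\log2$, since $k_t(e)\sim(4\pi t)^{-n/2}$. Theorem \ref{thm:epi} supplies the matching lower bound.
\end{proof}

\subsection{The Brunn--Minkowski inequality}\label{subsec:bm}

Reproducing kernels turn Theorem \ref{thm:epi} into a statement about bandwidth.

\begin{corollary}\label{cor:channels}
If $n=n(G)\ge1$ and $A,B$ are nonzero bandlimited spaces, then
\[
\bw(AB)^{2/n}\ge\big(m(B)\bw(A)\big)^{2/n}+\big(m(A)\bw(B)\big)^{2/n}.
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:basic}, we have $e^{h(\omega_A)}=\bw(A)/m(A)$, and similarly for $B$. The same lemma gives $e^{h(\omega_A\omega_B)}\le\bw(AB)/(m(A)m(B))$. Insert these in \eqref{eq:epi}.
\end{proof}

On $\R^n$ this gives only half of the classical exponent. The missing half can be recovered in every central direction, and this is our second main theorem.

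\begin{theorem}\label{thm:bm}
Let $G$ be a Lie group with $n(G)\ge1$, and put $d=(n(G)+z(G))/2$. All nonzero bandlimited spaces $A\subseteq L^2(G,V_1)$ and $B\subseteq L^2(G,V_2)$ satisfy
\begin{equation}\label{eq:bm}
\bw(AB)^{1/d}\ge\bw(A)^{1/d}+\bw(B)^{1/d}.
\end{equation}
\end{theorem}

\begin{proof}
Write $n=n(G)$ and $z=z(G)$. The case $z=0$ follows from Corollary \ref{cor:channels}. So let $Z\simeq\R^z$ be a closed central subgroup with $z\ge1$. We may assume that $C=AB$ is bandlimited.

Let $P$ be the spectral measure of $\Lambda|_Z$ on $\widehat Z=\R^z$, and write $P[u]=\int u\dd P$. These operators commute with $\Lambda$ and preserve all closed invariant subspaces. Since $\Lambda|_Z$ is a multiple of the regular representation of $Z$, the measure $P$ is absolutely continuous. Hence, for each of $A,B,C$, the measure $\Omega\mapsto\Tr(\ev P(\Omega)\ev^*)$ has a density. Call these densities $\alpha,\beta,\kappa$. Their integrals are the three bandwidths.

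We redefine $\alpha$ and $\beta$ to be zero on the null sets where they are not approximately continuous. Fix $\xi,\eta\in\R^z$ and numbers $0<s_1<\alpha(\xi)$, $0<s_2<\beta(\eta)$. For $\delta>0$, let $w_1$ be the density of $\mathcal N(\xi,\lambda\delta I)$ conditioned on $\{\alpha>s_1\}$. Let $w_2$ be the density of $\mathcal N(\eta,\mu\delta I)$ conditioned on $\{\beta>s_2\}$. The points $\xi,\eta$ are density points of these sets. After centering and rescaling, $w_1$ and $w_2$ are therefore standard Gaussians conditioned on events of probability $1-o(1)$ as $\delta\to0$. By dominated convergence, their rescaled moments and entropies tend to those of a standard Gaussian.

The function $w_1/\alpha$, taken to be zero where $\alpha=0$, is bounded. Define a kernel $\omega_1$ by $\pi_1=\Lambda|_A$ and $\iota_1=P[\sqrt{w_1/\alpha}]\,\ev^*$. Then $W_1=P[\sqrt{w_1/\alpha}]$ maps into $A$, and $F_1=P[w_1/\alpha]$. The spectral distribution of $Z$ in the state $R^1_e$ has density $w_1$. Hence
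\begin{equation}\label{eq:lower}
\Ent(\omega_1)=\int w_1\log\frac\alpha{w_1}\ge\log s_1+\tfrac z2\log(2\pi e\lambda\delta)+o(1).
\end{equation}
Define $\omega_2$ from $B$ and $w_2$ in the same way. It satisfies \eqref{eq:lower} with $s_2,\mu$ in place of $s_1,\lambda$.

Now consider $\omega_1\omega_2$, whose operator $W$ maps into $C$. Let $P'$ be the spectral measure of $(\pi_1\otimes\pi_2)|_Z$. It commutes with $F$, the operator $U$ intertwines it with $P$, and its distribution in the state $R_e$ has density $w_1*w_2$. Let $u_\delta$ be the density of $\mathcal N(\xi+\eta,\delta I)$. By \eqref{eq:iota},
\[
\Tr\big(R_eF^{-1}P'[u_\delta]\big)=\big\|U^*P[\sqrt{u_\delta}]\,\ev^*\big\|_{\mathrm{HS}}^2\le\int u_\delta\kappa.
\]
Jensen's inequality, together with the convergence of the moments, gives
\begin{equation}\label{eq:upper}
\begin{aligned}
\Ent(\omega_1\omega_2)&\le\log\int u_\delta\kappa-\int(w_1*w_2)\log u_\delta\\
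&=\log\int u_\delta\kappa+\tfrac z2\log(2\pi e\delta)+o(1).
\end{aligned}
\end{equation}

Let $\kappa_*$ be the pointwise lower limit of the convolutions of $\kappa$ with $\mathcal N(0,\delta I)$, along $\delta=1/j\to0$. It is measurable and equals $\kappa$ almost everywhere. Insert \eqref{eq:lower} and \eqref{eq:upper} in the $\Ent$ version of \eqref{eq:linear}. Let $\delta\to0$, and then let $s_1\to\alpha(\xi)$ and $s_2\to\beta(\eta)$. The result is
\[
\kappa_*(\xi+\eta)\ge e^{(n-z)c_\lambda/2}\,\alpha(\xi)^\lambda\beta(\eta)^\mu.
\]
This holds for all $\xi,\eta$, being trivial when the right side vanishes.

The Pr\'ekopa--Leindler inequality \cite{gardner} states that nonnegative integrable functions with $f(\lambda x+\mu y)\ge f_1(x)^\lambda f_2(y)^\mu$ for all $x,y$ satisfy $\int f\ge(\int f_1)^\lambda(\int f_2)^\mu$. We apply it with $f_1(x)=\alpha(\lambda x)$ and $f_2(y)=\beta(\mu y)$, whose integrals are $\lambda^{-z}\bw(A)$ and $\mu^{-z}\bw(B)$. This gives
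\[
\bw(C)\ge e^{(n+z)c_\lambda/2}\,\bw(A)^\lambda\bw(B)^\mu,
\]
and \eqref{eq:opt} completes the proof.
\end{proof}

The theorem bounds the cost of a monomial activation function from below.

\begin{corollary}\label{cor:power}
Let $A\subseteq L^2(G)$ be nonzero and bandlimited, and let $A^k$ be the closed span of $\{f^k:f\in A\}$. Then $\bw(A^k)\ge k^d\bw(A)$.
\end{corollary}

\begin{proof}
By polarization, $A^k$ is the closed span of all $k$-fold products. Suppose that $k\ge2$ and that $A^k$ is bandlimited, and choose $a\in A$ with $a(e)=1$. Every linear combination $f$ of $(k-1)$-fold products satisfies
\[
|f(e)|=|(af)(e)|\le\bw(A^k)^{1/2}\|a\|_\infty\|f\|_2.
\]
By invariance the same bound holds at every point, so $A^{k-1}$ is bandlimited. Now apply Theorem \ref{thm:bm} to $A^{k-1}A=A^k$ and use induction.
\end{proof}

\subsection{Examples}\label{subsec:examples}

The exponent $d$ is optimal in each of the following families.

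\subsubsection{Euclidean space}
For $G=\R^n$ we have $d=n$. The spaces with spectrum in balls give equality in \eqref{eq:bm}. For scalar kernels, \eqref{eq:epi} is the Shannon--Stam inequality for bounded densities.

\subsubsection{Heisenberg groups}
The Heisenberg group $\mathbb H_r=\mathbb C^r\times\R$ has $n=2r+1$ and $z=1$, so $d=r+1$. Consider the functions $e^{i\xi t-\xi|w|^2/2}f(w)$ with $f$ entire. Their square-integrable superpositions over $0<\xi<s$ form a left-invariant space $A_s$. The Fock space at frequency $\xi$ has reproducing kernel $(\xi/\pi)^r$ at the origin, so
\[
\bw(A_s)=\frac1{2\pi}\int_0^s(\xi/\pi)^r\dd\xi=\mathrm{const}\cdot s^{r+1}.
\]
Since $A_sA_{s'}\subseteq A_{s+s'}$, equality holds in \eqref{eq:bm}.

The quotient $\mathbb H_r/2\pi\mathbb Z$ has $n=2r$ and $z=0$, so $d=r$. Here the single Fock spaces at integer frequencies $k\ge1$ have bandwidth proportional to $k^r$, and they again give equality.

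Theorem \ref{thm:epi} has a familiar meaning on this quotient. Let $\pi_k$ be the Schr\"odinger representation at frequency $k$. A density operator $R$ defines the admissible kernel $\Tr(R\pi_k(g))$, whose entropy is $S(R)+r\log k+\mathrm{const}$. The product of two such kernels, at frequencies $j$ and $k$, corresponds to the output of a beam splitter of transmissivity $j/(j+k)$. Thus \eqref{eq:epi} becomes the bosonic inequality of \cite{dmg,konig} at rational transmissivities.

\subsubsection{Hermitian symmetric spaces}
For $G=SU(r,1)$, the space $G/K$ is the unit ball in $\mathbb C^r$, and $d=r$. For an integer $k>r$, consider the holomorphic functions that are square-integrable against $(1-|w|^2)^{k-r-1}$. They form a bandlimited space $A_k$ of sections of a homogeneous line bundle, and
\[
\bw(A_k)=\mathrm{const}\cdot(k-1)(k-2)\cdots(k-r),\qquad A_jA_k\subseteq A_{j+k}.
\]
The ratio of the two sides of \eqref{eq:bm} therefore tends to $1$ as $j,k\to\infty$.

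The same argument applies to every Hermitian symmetric space of noncompact type, when $G$ has finite center. One uses the holomorphic sections of the $k$th power of the canonical bundle. Their bandwidth is a formal degree, which is a polynomial in $k$ of degree $\dim_{\mathbb C}G/K=d$ \cite{hc}.

\section{Discussion}\label{sec:disc}

We have shown that the bandwidth of feature maps grows under multiplication like a volume in $d$ dimensions. A network that squares all signals in a bandlimited space, without discarding any part of the result, needs at least $2^d$ times as many degrees of freedom per unit volume afterwards. No choice of input space avoids this. The entropy power inequality behind the bound remains informative even when the product has infinite bandwidth.

Several questions are left open. First, we have shown that the exponent $d$ is optimal only for the families in Section \ref{subsec:examples}. For the motion group $SE(n)$ with $n\ge2$, Theorem \ref{thm:bm} gives $d=n/2$, although scalar fields on $\R^n$ satisfy \eqref{eq:bm} with exponent $n$. Second, $n(G)$ can be smaller than $\ndim G$ when the semisimple part has infinite center. For the universal cover of $SL(2,\R)$ we prove \eqref{eq:epi} with $n=2$, and we do not know whether it holds with $n=3$. A similar loss occurs in \cite{jtz}. Finally, we have not classified the cases of equality, and we have treated only full tensor products. It would be useful to know which individual Clebsch--Gordan components obey a similar bound.

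\end{document}
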